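# A short convergence proof for an inexact Newton method for nonconvex equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the inexact Newton method of Byrd, Curtis and Nocedal [Math. Program. 122, 273–299, 2010] drives the first-order optimality residual to zero, under their boundedness and full rank assumptions and a necessary restriction on the line search. The penalty parameter is bounded by adding two inequalities, and a single Lyapunov function then yields primal and dual feasibility together. If the Armijo condition uses the directional derivative of the penalty function, as published, then the Armijo constant $\eta$ and the model reduction constant $\sigma$ must satisfy $\eta\le\sigma/(2+\sigma)$. For every larger $\eta$, an example with a suitable backtracking factor shows that the published theorem is false. If the Armijo condition uses the model reduction instead, then every $\eta\in(0,1)$ is allowed.

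**Keywords** Constrained optimization · Nonconvex programming · Inexact Newton methods · Global convergence

**Mathematics Subject Classification** 49M37 · 65K05 · 90C26 · 90C30

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ twice continuously differentiable. Algorithm INS of Byrd, Curtis and Nocedal [2] treats (1.1) by solving the primal–dual Newton equations approximately, with no knowledge of their inertia. The main result of [2], Theorem 5.1, states that the gradient of the Lagrangian tends to zero along the iterates. Its proof uses six lemmas to show that the constraint values and the primal steps vanish, and then refers to the analysis of [1, Theorem 4.10] for dual feasibility.

Our aim is a shorter proof that relies on no outside result. There are two simplifications. The first concerns the bound on the penalty parameter, which is the longest argument in [2]. There it requires three cases, a transfer of curvature from the step to its tangential component, and a proof that this component is bounded. We obtain it by adding two inequalities in which the curvature term cancels. The second is that the squared optimality residual, plus a multiple of the penalty function, decreases at every late iteration. This replaces the separate limit arguments for the constraints, the steps and the dual residual.

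One correction is unavoidable. The proof of Lemma 5 in [2] expands the nonsmooth penalty function about its directional derivative with a uniformly quadratic remainder, which is not valid for all admissible inexact steps. We show that the theorem as printed, with the backtracking factor unspecified, holds exactly when $\eta\le\sigma/(2+\sigma)$. We thus prove it for all parameter values for which it is true. This range includes the values $\eta=10^{-8}$ and $\sigma=0.198$ chosen in [2]. The same proof covers all $\eta\in(0,1)$ when the Armijo condition is written with the model reduction, as in the later method of Curtis, Nocedal and Wächter [4].

Several ingredients are known. Our Lemma 1 condenses Lemmas 1–3 of [2], and the identity that starts the proof of our Lemma 2 is also used there. The recursion for the residual is standard for damped inexact Newton methods [6], and one of this kind underlies [1, Theorem 4.10]. Adding a squared optimality residual to a merit function goes back to Di Pillo and Grippo [5]. Hong et al. [7] use such a function in the line search of an inexact method, whereas ours appears only in the analysis. More recently, Cunis and Kolmanovsky [3] have given a local Lyapunov analysis for strongly convex subproblems, and Smee and Roosta [8] have proved complexity bounds for an inexact method with a different step computation. These results do not apply to Algorithm INS, and we know of no earlier alternative to the proof in [2].

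We recall the algorithm in Sect. 2 and give the proof in Sect. 3. Sect. 4, which that proof does not use, contains the counterexample and settles the boundary value of $\eta$. Sect. 5 concludes.

## 2 An outline of the algorithm

Let $g_k$, $c_k$ and $A_k$ be the objective gradient, the constraint value and the constraint Jacobian at $x_k$. Let $\lambda_k$ be the multiplier estimate, and let $W_k$ be the symmetric Hessian approximation after all modifications in iteration $k$. How it is modified plays no role below. The optimality residual and the residual of a step $(d_k,\delta_k)$ are

$$F_k\triangleq\begin{bmatrix}g_k+A_k^T\lambda_k\\ c_k\end{bmatrix},\qquad
\begin{bmatrix}\rho_k\\ r_k\end{bmatrix}\triangleq F_k+\begin{bmatrix}W_k&A_k^T\\ A_k&0\end{bmatrix}\begin{bmatrix}d_k\\ \delta_k\end{bmatrix}. \tag{2.1}$$

Write $d_k=u_k+v_k$, with $A_ku_k=0$ and $v_k$ in the range of $A_k^T$. The algorithm uses any estimates $\Upsilon_k$ and $\nu_k$ with

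$$\|u_k\|^2\le\Upsilon_k\le\|d_k\|^2,\qquad 0\le\nu_k\le\|v_k\|^2. \tag{2.2}$$

Its parameters are $\kappa,\epsilon,\tau,\eta\in(0,1)$ and $\theta,\beta,\psi,\pi_{-1}>0$, with $\sigma\triangleq\tau(1-\epsilon)$.

Progress is measured by the penalty function $\phi(x;\pi)\triangleq f(x)+\pi\|c(x)\|$. The reduction in its local model along $d$ is

$$\Delta m_k(d;\pi)\triangleq-g_k^Td+\pi(\|c_k\|-\|c_k+A_kd\|).$$

With the abbreviations

$$Q_k\triangleq\max\{\tfrac12d_k^TW_kd_k,\ \theta\Upsilon_k\},\qquad M_k\triangleq\max\{\|c_k\|,\ \|r_k\|-\|c_k\|\},$$

the model reduction condition of [2] reads

$$\Delta_k\triangleq\Delta m_k(d_k;\pi_k)\ge Q_k+\sigma\pi_kM_k. \tag{2.3}$$

A step is accepted when it passes either of two tests.

**Termination Test I.** Condition (2.3) holds with $\pi_k=\pi_{k-1}$, and $\|(\rho_k,r_k)\|\le\kappa\|F_k\|$.

**Termination Test II.** We have $c_k\neq0$, $\|r_k\|\le\epsilon\|c_k\|$, $\|\rho_k\|\le\beta\|c_k\|$, and

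$$\tfrac12d_k^TW_kd_k\ge\theta\Upsilon_k\quad\text{or}\quad\Upsilon_k\le\psi\nu_k. \tag{2.4}$$

The algorithm keeps $\pi_k=\pi_{k-1}$ unless Test II holds and $\pi_{k-1}$ is less than

$$\pi_k^{\rm trial}\triangleq\frac{g_k^Td_k+Q_k}{(1-\tau)(\|c_k\|-\|r_k\|)}, \tag{2.5}$$

in which case $\pi_k=\pi_k^{\rm trial}+10^{-4}$. Under Test II we therefore have $M_k=\|c_k\|$ and $\Delta_k\ge Q_k+\tau\pi_k(\|c_k\|-\|r_k\|)$. Hence every accepted step satisfies (2.3).

The next iterate is $(x_k,\lambda_k)+\alpha_k(d_k,\delta_k)$. To find $\alpha_k$, one starts from $\alpha=1$ and multiplies by factors from a fixed compact subset of $(0,1)$ until

$$\phi(x_k;\pi_k)-\phi(x_k+\alpha d_k;\pi_k)\ge\eta\alpha S_k. \tag{2.6}$$

We treat two choices of $S_k$ together, and attach a constant $\omega$ to each.

- The *derivative rule* of [2] takes $S_k=-D\phi(d_k;\pi_k)$, where $D\phi$ is the directional derivative at $x_k$. We set $\omega=\sigma/(2+\sigma)$.
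- The *model rule* takes $S_k=\Delta_k$. We set $\omega=1$.

Since $\Delta m_k(\cdot\,;\pi_k)$ is concave and vanishes at zero, the quotient

$$H_k(\alpha)\triangleq\Delta m_k(\alpha d_k;\pi_k)/\alpha$$

is nonincreasing on $(0,1]$, from $H_k(0^+)=-D\phi(d_k;\pi_k)$ to $H_k(1)=\Delta_k$. In particular, $S_k\ge\Delta_k\ge0$ under both rules.

*Notation.* Norms are Euclidean. We write $O(a_k)$ for a quantity whose norm is at most $a_k$ times a constant independent of $k$. Within proofs we often omit the index $k$.

## 3 Global analysis

We consider an infinite run of the algorithm under parts (a)–(d) of Assumption 1 in [2]. The remaining part, consistency of the Newton equations, serves only to guarantee that acceptable steps exist.

**Assumption 1** The functions $f$ and $c$, with their first and second derivatives, are bounded on a convex set containing $\{x_k\}$. The sequences $\{\lambda_k\}$ and $\{W_k\}$ are bounded. The matrices $A_k$ have full row rank, with singular values bounded away from zero.

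We first observe that the model reduction controls both the step and the infeasibility.

**Lemma 1** *We have $M_k=O(1)$, $v_k=O(M_k)$, and*

$$\|d_k\|^2+\|c_k\|^2=O(Q_k+M_k^2)=O(\Delta_k).$$

*Proof* As $F$ is bounded, either test bounds $r$, and hence $M$. Next, $\|Av\|=\|r-c\|\le3M$, so the bound on the singular values gives $v=O(M)$. The last claim follows from $\theta\|u\|^2\le Q$, $\|c\|\le M$, $M^2=O(M)$, and (2.3) with $\pi_k\ge\pi_{-1}$. □

The next proof is the only place where the curvature condition (2.4) is used.

**Lemma 2** *The sequence $\{\pi_k\}$ is eventually constant.*

*Proof* Consider an iteration in which Test II holds, so that $v$ and $\rho$ are $O(\|c\|)$, and recall that $c$ is bounded. Multiplying the first block of (2.1) by $u^T$ gives $u^T(g+Wd)=u^T\rho$. Thus, for some constant $\gamma$,

$$g^Td+d^TWd=v^T(g+Wd)+u^T\rho\le\gamma\|c\|(1+\|u\|)\le Q+O(\|c\|), \tag{3.1}$$

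where we used $\gamma\|c\|\|u\|\le\theta\|u\|^2+\gamma^2\|c\|^2/(4\theta)$. We also have

$$2Q-d^TWd=O(\|c\|). \tag{3.2}$$

Indeed, the left side is zero under the first alternative in (2.4). Under the second, (2.2) gives $\|d\|^2\le(1+\psi)\|v\|^2=O(\|c\|)$, and both terms on the left are $O(\|d\|^2)$.

Adding (3.1) and (3.2) yields $g^Td+Q\le O(\|c\|)$. The denominator in (2.5) is at least $(1-\tau)(1-\epsilon)\|c\|$, so the trial values, and with them $\{\pi_k\}$, are bounded above. Each increase exceeds $10^{-4}$, so there are finitely many. □

After discarding finitely many iterations, we may assume that $\pi_k=\pi$ for all $k$. Put $\phi_k\triangleq\phi(x_k;\pi)$. By (2.6),

$$\eta\alpha_k\Delta_k\le\phi_k-\phi_{k+1}. \tag{3.3}$$

Since $\{\phi_k\}$ is bounded below, it converges, and $\sum_k\alpha_k\Delta_k<\infty$.

We now compare the model with the slope in the Armijo condition. This lemma supplies the correction to [2], and is trivial for the model rule.

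**Lemma 3** *For $0<\alpha\le\frac12$ we have $H_k(\alpha)\ge\omega S_k$.*

*Proof* Under the model rule $H(\alpha)\ge H(1)=S$, and if $c=0$ then $H$ is constant and equal to $S$. So consider the derivative rule with $c\ne0$. For $w\neq0$ define

$$E(w)\triangleq\|w+r\|-\|w\|-\frac{w^Tr}{\|w\|}=\frac{\|r\|^2-(\|w+r\|-\|w\|)^2}{2\|w\|}.$$

Since $\|w+r\|-\|w\|\ge\|r\|-2\|w\|$, we have

$$E(w)\le\begin{cases}\|r\|^2/(2\|w\|)&\text{if }\|r\|\le2\|w\|,\\ 2(\|r\|-\|w\|)&\text{otherwise.}\end{cases} \tag{3.4}$$

In particular $E(c)\le2M$. From $S=-g^Td-\pi c^T(r-c)/\|c\|$ and $\sigma\pi M\le\Delta\le H(\frac12)$ we obtain

$$S=H(\tfrac12)+\pi E(c)\le(1+2/\sigma)H(\tfrac12)\le H(\alpha)/\omega.\qquad\square$$

It follows that the line search cannot stall.

**Lemma 4** *If $\eta<\omega$, then $\sum_k\alpha_k=\infty$.*

*Proof* Suppose the sum is finite. Lemma 1 gives $\|d_k\|=O(1+\Delta_k)$, so $\sum_k\alpha_k\|d_k\|<\infty$. For large $k$ we have $\alpha_k<1$, and the last rejected steplength satisfies $\bar\alpha_k=O(\alpha_k)\to0$. The points $x_k$ and $x_k+\bar\alpha_kd_k$ therefore lie in a fixed ball. Taylor's theorem for $f$ and $c$ on this ball, followed by Lemmas 1 and 3, gives

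$$\eta S_k>\frac{\phi_k-\phi(x_k+\bar\alpha_kd_k;\pi)}{\bar\alpha_k}\ge H_k(\bar\alpha_k)-O(\bar\alpha_k\|d_k\|^2)\ge(\omega-O(\bar\alpha_k))S_k. \tag{3.5}$$

As $S_k\ge0$ and $\eta<\omega$, this is impossible for large $k$. □

We can now prove the main result.

**Theorem 3.1** *Let Assumption 1 hold. Suppose that Algorithm INS uses the derivative rule with $0<\eta<\sigma/(2+\sigma)$, or the model rule with $0<\eta<1$. Then*

$$\lim_{k\to\infty}\left\|\begin{bmatrix}g_k+A_k^T\lambda_k\\ c_k\end{bmatrix}\right\|=0.$$

*Proof* By Assumption 1, replacing $x_{k+1}$ by $x_k$ while keeping $\lambda_{k+1}$ fixed changes $F_{k+1}$ by $O(\alpha_k\|d_k\|)$. Since $W_kd_k$ and $A_kd_k$ are $O(\|d_k\|)$, (2.1) gives

$$F_{k+1}=F_k+\alpha_k\begin{bmatrix}A_k^T\delta_k\\0\end{bmatrix}+O(\alpha_k\|d_k\|)=(1-\alpha_k)F_k+\alpha_k\begin{bmatrix}\rho_k\\ r_k\end{bmatrix}+O(\alpha_k\|d_k\|).$$

Either test implies $\|(\rho_k,r_k)\|\le\kappa\|F_k\|+(\beta+\epsilon)\|c_k\|$. Set $\mu_k\triangleq(1-\kappa)\alpha_k\in(0,1)$. By Lemma 1, there is a constant $\gamma$ such that

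$$\|F_{k+1}\|\le(1-\mu_k)\|F_k\|+\mu_k\sqrt{\gamma\Delta_k}.$$

Convexity of the square and (3.3) now yield

$$\|F_{k+1}\|^2\le(1-\mu_k)\|F_k\|^2+(\gamma/\eta)(\phi_k-\phi_{k+1}).$$

In other words, $V_k\triangleq\|F_k\|^2+(\gamma/\eta)\phi_k$ satisfies

$$V_{k+1}\le V_k-(1-\kappa)\alpha_k\|F_k\|^2. \tag{3.6}$$

Being bounded below, $\{V_k\}$ converges, and $\sum_k\alpha_k\|F_k\|^2<\infty$. Since $\{\phi_k\}$ converges, so does $\{\|F_k\|\}$. By Lemma 4 its limit is zero. □

## 4 The range of the Armijo constant

In this section we show that the threshold for the derivative rule cannot be raised. As in the statement of Algorithm INS in [2], any step that passes a termination test is admissible.

**Proposition 4.1** *For any parameter values with $\eta>\sigma/(2+\sigma)$, there are a problem, a constant backtracking factor, and a run with the derivative rule such that Assumption 1 holds, all primal–dual matrices are nonsingular, and $\inf_k\|F_k\|>0$.*

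*Proof* Choose $s>\sigma$ with $\chi\triangleq\eta(2+s)-s>0$. Since $\chi<2$, any sufficiently small backtracking factor $\xi\in(0,1)$ satisfies

$$(1+\xi)\chi\le2<(1+1/\xi)\chi. \tag{4.1}$$

Put $\pi=\pi_{-1}$ and choose $b$ with $\pi b(s-\sigma)\ge\max\{1,\theta\}$. For $x=(y,z)\in\mathbb R^2$ let

$$f(x)=-\pi b(1+s)y,\qquad c(x)=bz.$$

Start from $x_0=(0,\xi/(1+\xi))$, and take

$$W_k=I,\qquad d_k=(1,-\operatorname{sign}z_k),\qquad\delta_k=-\lambda_k,\qquad\Upsilon_k=\nu_k=1.$$

We first follow the line search with $\pi$ held fixed. Suppose that $|z_k|=\xi^{k+1}/(1+\xi)$, as is true for $k=0$. Then $S_k=\pi b(2+s)$. For $\alpha\ge|z_k|$ the left side of (2.6) is $\pi b(s\alpha+2|z_k|)$, so (2.6) is equivalent to $\chi\alpha\le2|z_k|$. By (4.1), the values $1,\xi,\dots,\xi^k$ are rejected and $\alpha_k=\xi^{k+1}$ is accepted. Thus $z_{k+1}=-\xi z_k$, which completes the induction.

We next check that these steps are accepted with no change in $\pi$. Since $|z_k|<\frac12$, we have $\|r_k\|=b(1-|z_k|)>\|c_k\|$, so Test II never holds. Also $M_k\le b$ and $Q_k=\max\{1,\theta\}$, so

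$$\Delta_k=\pi b(s+2|z_k|)\ge Q_k+\sigma\pi M_k.$$

The residuals $\rho_k=g_k+d_k$ and $r_k$ are bounded independently of $k$ and $\lambda_0$. On the other hand, for $\lambda_0>0$,

$$\|F_k\|\ge b\lambda_k\ge b\lambda_0\prod_{j\ge1}(1-\xi^j)>0.$$

Hence Test I holds in every iteration if $\lambda_0$ is large enough. Finally, the iterates are bounded, $A_k=[\,0\ \ b\,]$ and $W_k=I$. So Assumption 1 holds and the primal–dual matrices are nonsingular. □

For instance, $\eta=\frac34$, $s=2$ and $\xi=\frac12$ give a counterexample with ordinary halving, for any $\sigma$. The iterates converge to a feasible point that is not stationary, and $\alpha_k\to0$, contrary to Lemma 5 of [2].

For completeness, we settle the one remaining value of $\eta$.

**Proposition 4.2** *Under Assumption 1, the conclusion of Theorem 3.1 also holds for the derivative rule with $\eta=\sigma/(2+\sigma)$.*

*Proof* Only Lemma 4 used $\eta<\omega$. Suppose again that $\sum_k\alpha_k<\infty$, and take $k$ large, so that $\bar\alpha\le\frac14$. Then $c\neq0$, since otherwise (3.5) would hold with $1$ in place of $\omega$.

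Put $w=(1/\bar\alpha-1)c$ and $E=E(w)$. Since $c+\bar\alpha Ad=\bar\alpha(w+r)$, we have $S=H(\bar\alpha)+\pi E$. Monotonicity of $H$ gives $E\le E(c)\le2M$. As $\eta/(1-\eta)=\sigma/2$, the first two inequalities in (3.5), with (2.3) and Lemma 1, yield

$$Q+\sigma\pi M\le H(\bar\alpha)\le\tfrac12\sigma\pi E+O(\bar\alpha)(Q+M^2).$$

Hence the nonnegative quantities $Q$ and $2M-E$ are both $O(\bar\alpha M^2)$. In particular $d=O(M)$.

Suppose that $\|r\|\le2\|w\|$. Then (3.4) and $\|w\|\ge3\|c\|$ give $E\le\frac32\|c\|$ if $\|r\|\le3\|c\|$, and $E\le\|r\|\le\frac32(\|r\|-\|c\|)$ otherwise. Thus $M/2\le2M-E=O(\bar\alpha M^2)$, which is impossible for large $k$ because $0<M=O(1)$.

So $\|r\|>2\|w\|$, whence $\|r\|\ge M$ and, by (3.4),

$$2M-E\ge2(\|w\|-\|c\|)\ge\|c\|/\bar\alpha.$$

It follows that $\|c_k\|=O(\alpha_k^2M_k^2)\to0$. But $c_{k+1}=(1-\alpha_k)c_k+\alpha_kr_k+O(\alpha_k^2\|d_k\|^2)$, so

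$$\|c_{k+1}\|\ge\alpha_kM_k-O(\alpha_k^2M_k^2)>\|c_k\|$$

for all large $k$. This contradicts $c_k\to0$. □

## 5 Final remarks

Under Assumption 1, the convergence of Algorithm INS rests on two facts: the curvature term cancels between (3.1) and (3.2), and the function $V_k$ decreases as in (3.6). The proof needs no uniform bound on the tangential steps and no uniform lower bound on the steplengths. It also does not assume that rejected trial points lie in the set on which the derivatives are bounded.

The counterexample concerns the algorithm in the generality in which it is stated in [2]. We do not claim that a particular Krylov solver produces its steps, and for a particular backtracking factor the admissible range of $\eta$ may be larger. With the model rule the restriction disappears at no extra cost, since $\Delta_k$ is already available from the termination tests.
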